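# The Quantum Cost of Many Repeatedly Nested Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many simulator calls are needed to estimate $M$ repeatedly nested expectations (RNEs) of one process, each to error $\varepsilon$? Classical algorithms reuse their samples and pay only a factor $\log M$. Quantum algorithms pay $\sqrt M$ for ordinary expectations, but the known quantum algorithms for RNEs must be run $M$ times. We show that for any fixed number $D$ of nestings the quantum query complexity is
$$\tilde\Theta\Big(\min\big\{M^{1-2^{-(D+1)}}\varepsilon^{-1},\ \varepsilon^{-2}\big\}\Big).$$
The exponent of $M$ is thus $3/4$ for one nesting, $7/8$ for two, and so on. The lower bound holds already for optimal stopping with constant early rewards. The algorithm keeps only about $\sqrt m$ of its $m$ inner problems active at any moment.

## 1 Introduction

Contracts with early exercise are usually valued many at a time, on a common model. Consider a process $(y_0,\dots,y_D)$ that can be simulated, and $M$ optimal stopping problems
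$$V_k=\sup_\tau \mathbb E\big[f_{\tau,k}(y_0,\dots,y_\tau)\big],\qquad k=1,\dots,M,$$
where $\tau$ ranges over stopping times in $\{0,\dots,D\}$. Dynamic programming writes each $V_k$ as a *repeatedly nested expectation* (RNE) with $D$ nestings. The task is to estimate all $M$ values to error $\varepsilon$.

For $M=1$, Sun, Wang and Blanchet (2026) reduce the classical cost of about $\varepsilon^{-2}$ to a quantum cost of $\tilde O(\varepsilon^{-1})$. Up to logarithms, a fixed number of nestings is then free. For large $M$, a classical algorithm can evaluate every contract on the same scenarios, whereas their algorithm must start afresh and costs $\tilde O(M/\varepsilon)$. Without nesting, $\tilde O(\sqrt M/\varepsilon)$ queries suffice (Cornelissen, Hamoudi and Jerbi, 2022). This raises the question of how much simulation nested problems can share on a quantum computer.

We answer it, up to logarithmic factors, for all $M$, all small $\varepsilon$ and every fixed $D$. Some sharing is always possible, but each additional nesting reduces it by a polynomial factor.

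The obvious algorithm gains nothing. Using the multivariate mean estimator at each of the $D+1$ layers costs $M^{(D+1)/2}/\varepsilon$. However, an estimator for $m$ means asks each sample only for a phase of size $m^{-1/2}$ per coordinate. Such a small phase can be produced by a circuit that is idle except with probability $O(m^{-1/2})$. When $m$ of these circuits run side by side, the next layer sees only about $\sqrt m$ active problems. The cost per unit of precision then obeys $C_d(m)\approx\sqrt m\,C_{d+1}(\sqrt m)$. Our lower bound shows that the solution of this recursion is optimal.

### 1.1 Related Works

Classical multilevel Monte Carlo (Giles, 2015) was applied to RNEs by Syed and Wang (2023). The quantum speedup is due to Blanchet et al. (2025) for one nesting and to Sun, Wang and Blanchet (2026) for a fixed number. We keep their deterministic telescoping over inner accuracies. Doriguello et al. (2022) treat optimal stopping by regression, and Raat et al. (2026) treat game trees with chance nodes. These quantum algorithms all target a single value.

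For $D=0$, the order $\sqrt M/\varepsilon$ and its optimality at high accuracy are known (Cornelissen and Jerbi, 2021; Cornelissen, Hamoudi and Jerbi, 2022; Huggins et al., 2022). From this line we borrow phase estimation along random directions, which goes back to Jordan (2005), and the oracle conversions of Gilyén, Arunachalam and Wiebe (2019). For $D\ge1$ we know of no earlier upper bound below $\min\{M/\varepsilon,\varepsilon^{-2}\}$, and of no lower bound with a higher power of $M$ than for $D=0$.

Our mostly idle circuits are related to the fractional-query gadget of Cleve et al. (2009) and to the parallel accumulation of phases by Oshio, Wada and Yamamoto (2025). The lower bound uses the polynomial method (Beals et al., 2001), a counting argument in the spirit of Farhi et al. (1999), and priors with matching low moments as in Lepski, Nemirovski and Spokoiny (1999). Exponents of the form $1-2^{-d}$ also arise, by a different mechanism, in the upper bounds of Bun, Kothari and Thaler (2019) for linear-size circuits.

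### 1.2 Setup

Let $y=(y_0,\dots,y_D)\sim\pi$, where each $y_d$ takes finitely many values and $D\ge0$ is a constant.

**Definition 1.1.** A *portfolio* of size $M$ consists of the following known functions, for each $k\in[M]$:

1. a terminal payoff $g_{D,k}(y_{\le D})\in[-1,1]$;
2. for $0\le d<D$, a $1$-Lipschitz *link* $g_{d,k}(y_{\le d},\cdot):[-1,1]\to[-1,1]$.

Its values are defined by $\gamma_{D,k}(y_{<D})=\mathbb E[g_{D,k}(y_{\le D})\mid y_{<D}]$ and
$$\gamma_{d,k}(y_{<d})=\mathbb E\big[g_{d,k}\big(y_{\le d},\gamma_{d+1,k}(y_{\le d})\big)\,\big|\,y_{<d}\big].$$
An algorithm *$\varepsilon$-estimates* the portfolio if, for every $\pi$, its output satisfies $\max_k|\hat\gamma_k-\gamma_{0,k}|\le\varepsilon$ with probability at least $2/3$.

Optimal stopping is the case $g_{D,k}=f_{D,k}$ and $g_{d,k}(y_{\le d},z)=\max\{f_{d,k}(y_{\le d}),z\}$. We assume bounded payoffs throughout, which is stronger than the square integrability assumed by Sun, Wang and Blanchet.

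### 1.3 Main Results and Organization

Put
$$a_D=1-2^{-(D+1)},\qquad\text{so that}\quad a_0=\tfrac12,\quad a_D=\tfrac12(1+a_{D-1}).$$
Sections 2 and 3 prove the upper bound.

**Theorem 1.2.** *Every portfolio of size $M$ can be $\varepsilon$-estimated by a quantum algorithm with $\tilde O(\min\{M^{a_D}\varepsilon^{-1},\varepsilon^{-2}\})$ queries in the worst case.*

Section 4 proves the matching lower bound.

**Theorem 1.3.** *For every $D$ there is $c>0$ with the following property. For all $M\ge1$ and $0<\varepsilon<c$, some portfolio of $M$ optimal stopping problems cannot be $\varepsilon$-estimated with fewer than*
$$c\,\min\left\{\frac{M^{a_D}}{\varepsilon\log^{D+1}(1/\varepsilon)},\ \frac1{\varepsilon^2\log^{2D+2}(1/\varepsilon)}\right\}$$
*quantum queries. All rewards before time $D$ are constants, and only the last transition is unknown.*

The dependence on $D$ is caused by the kink in the maximum. Appendix B shows that it disappears for smooth links.

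**Proposition 1.4.** *If every link also has a $1$-Lipschitz derivative, then $\tilde O(\sqrt M/\varepsilon)$ queries suffice for every fixed $D$.*

We note three consequences.

- For $D=1$ and $M=1/\varepsilon$, both the classical algorithm and $M$ separate quantum runs cost about $\varepsilon^{-2}$. The true cost is $\tilde\Theta(\varepsilon^{-7/4})$.
- Nesting forms a strict hierarchy. At high accuracy, $D+1$ nestings are polynomially harder than $D$ nestings. The power of $\varepsilon$ for a single value does not show this.
- The polynomial quantum advantage ends at $M\approx\varepsilon^{-1/a_D}$. This is $\varepsilon^{-2}$ with one exercise date, $\varepsilon^{-4/3}$ with two, and $\varepsilon^{-8/7}$ with three.

### 1.4 Quantum Oracle Model and Complexity

The algorithms use unitaries $U_d$, controlled on the history, with
$$U_d|y_{<d}\rangle|0\rangle=|y_{<d}\rangle\sum_{x}\sqrt{\pi(x\mid y_{<d})}\,|x\rangle|\mathrm{garbage}_{y_{<d},x}\rangle .$$
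A query is one application of $U_d$ or $U_d^{-1}$, possibly controlled.

The lower bound allows stronger access. There the simulator is a function of the history and a uniform seed, and it may be evaluated on any superposition of histories and seeds. One such evaluation implements $U_d$.

As in Definition 1.1 of Sun, Wang and Blanchet, simulation is charged and evaluation of the known functions is free. Our circuits are explicit, but we make no optimality claim for their gate count.

### 1.5 Notations

We write $[M]=\{1,\dots,M\}$ and $z_+=\max\{z,0\}$. Dropping the index $k$ gives a vector in $\mathbb R^M$, and links act coordinatewise. For vectors $s$ and $c$, the coordinatewise product is $sc$, and $\|c\|_0$ is the number of nonzero entries. We take $\varepsilon\in(0,1)$. Implicit constants depend only on $D$, and a tilde hides powers of $\log(2M/\varepsilon)$.

## 2 Classical Algorithms

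The second term in Theorem 1.2 is standard multilevel Monte Carlo with shared scenarios.

**Proposition 2.1.** *Every portfolio can be $\varepsilon$-estimated classically with $\tilde O(\varepsilon^{-2})$ queries.*

*Proof.* We define estimators $R_d(J)$ of $\gamma_d(y_{<d})$. Let $R_D(J)$ average $4^J$ samples of $g_D$. For $d<D$ and each $0\le j\le J$, average $(J+1)4^{J-j}$ independent copies of
$$g_d\big(y_{\le d},R_{d+1}(j)\big)-g_d\big(y_{\le d},R_{d+1}(j-1)\big),$$
omitting the second term when $j=0$. Let $R_d(J)$ be the sum of these averages, projected to $[-1,1]^M$.

By backward induction, each coordinate has root-mean-square error $O(2^{-J})$. Indeed, the $j$-th difference has second moment $O(4^{-j})$, so the sum has variance $O(4^{-J})$, and telescoping leaves bias $O(2^{-J})$. The same induction bounds the cost by $O(4^J(J+1)^{2(D-d)})$. Take $2^{-J}\asymp\varepsilon$ and output the coordinatewise median of $O(\log 2M)$ runs. ∎

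## 3 Quantum Algorithms

Fix
$$J_*=\lceil\log_2((2D+1)/\varepsilon)\rceil,\qquad \ell=J_*+\lceil\log_2M\rceil+3,\qquad \beta=e^{-\ell^2}.$$
A quantity is *negligible* if it is $O(e^{-\Omega(\ell^2)})$. This property survives square roots and multiplication by $e^{O(\ell)}$. We may assume that $\ell$ is large, since otherwise Proposition 2.1 suffices.

### 3.1 Quantum Subroutines

The *phase gate* of a number $z$ is $|c\rangle\mapsto e^{icz}|c\rangle$. We call the integer $c$ the *frequency* of the call. The gate is inverted by negating $c$, and it is switched off by setting $c=0$. One call to each of the phase gates of $z_1,\dots,z_M$ amounts to the single gate $|c\rangle\mapsto e^{i\langle c,z\rangle}|c\rangle$ with $c\in\mathbb Z^M$. The *law* of a register at a point in a circuit is the distribution that a measurement there would produce.

For $z\in[-1,1]$, phase estimation with frequencies below $2^{j+3}$ has error at most $2^{-j}$ with probability at least $8/\pi^2$ (Brassard et al., 2002). Let $\mathrm{PE}_j$ take the median of $O(\ell^2)$ runs and project it to $[-1,1]$. Its error exceeds $2^{-j}$ with probability at most $\beta$.

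We use Hamiltonian simulation only for a $1\times1$ Hamiltonian.

**Theorem 3.1** (Low and Chuang, 2019; Gilyén et al., 2019). *Let $W$ be a Hermitian unitary, $\psi$ a unit vector and $t\in\mathbb R$. There is a circuit that maps $|0\rangle\psi$ to within $\beta$ of $e^{it\langle\psi,W\psi\rangle}|0\rangle\psi$. It consists of $O(|t|+\log(1/\beta))$ controlled applications of $W$ and of the reflection about $\psi$, together with gates on the ancilla register. Its layout and ancilla gates depend only on $t$ and $\beta$.*

This circuit keeps rare events rare.

**Lemma 3.2.** *Suppose that $|\langle\psi,W\psi\rangle|\le1/2$ and that the projector $\Pi$ commutes with $W$. Then $\Pi$ has probability at most $4\|\Pi\psi\|^2$ between any two gates of the circuit in Theorem 3.1.*

*Proof.* Both $W$ and the reflection preserve the span of $\psi$ and $W\psi$. So the state always has the form $\phi=\alpha_1\otimes\psi+\alpha_2\otimes W\psi$. The overlap condition gives $1\ge\frac12(\|\alpha_1\|^2+\|\alpha_2\|^2)$, and hence $\|\alpha_1\|+\|\alpha_2\|\le2$. Since $\|\Pi W\psi\|=\|\Pi\psi\|$, we get $\|\Pi\phi\|\le2\|\Pi\psi\|$. ∎

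The next lemma is the usual conversion of a random phase into its mean, with the addition of its last sentence. It is proved in Appendix A.

**Lemma 3.3 (Averaging).** *Fix a history $y$, let $x\sim\pi(\cdot\mid y)$, and let $t\ge1$. Given the gate $|x\rangle\mapsto e^{i\theta(x)}|x\rangle$, one can map $|0\rangle$ to $e^{it\mathbb E\theta(x)}|0\rangle$ with error*
$$O\big(t\beta+t\,\mathbb E[\,|\theta(x)|\mathbf 1\{|\theta(x)|>1\}]\big).$$
*The circuit uses $\tilde O(t)$ queries and $\tilde O(t)$ controlled calls to the gate and its inverse. At each call, the law of $x$ is at most $4\pi(\cdot\mid y)$.*

### 3.2 Diluted Circuits

A small phase can be produced by a circuit that rarely uses its oracle.

**Lemma 3.4 (Dilution).** *Let $\mathcal A$ be a circuit with $q$ calls to phase gates, whose measured output lies in $[-1,1]$ and has mean $\mu$. For $|\tau|\le1/2$ there is a circuit $\mathcal A[\tau]$ with the following properties.*

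1. *Accuracy: it maps $|0\rangle$ to within $\beta$ of $e^{i\tau\mu}|0\rangle$.*
2. *Cost: it makes $O(q\ell^2)$ calls, in an order that does not depend on $\tau$. Each obeys the frequency bound of the corresponding call of $\mathcal A$.*
3. *Sparsity: at each call, the frequency is nonzero with probability at most $4|\tau|$.*
4. *Symmetry: at each call, the frequency in $\mathcal A[-\tau]$ is distributed as minus the frequency in $\mathcal A[\tau]$.*

*Proof.* Let the unitary $A$ run $\mathcal A$ coherently and then rotate a flag qubit so that the expectation of its Pauli $Z$ equals the output. Then $\langle0|A^\dagger ZA|0\rangle=\mu$. For $\tau\ge0$, add a switch qubit and put
$$W=|0\rangle\langle0|\otimes X+|1\rangle\langle1|\otimes A^\dagger ZA,\qquad \psi=\big(\sqrt{1-\tau}\,|0\rangle+\sqrt\tau\,|1\rangle\big)|0\rangle,$$
where $X$ acts on the flag. Then $W$ is a Hermitian unitary and $\langle\psi,W\psi\rangle=\tau\mu$.

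The circuit $\mathcal A[\tau]$ prepares $\psi$, applies Theorem 3.1 with $t=1$, and undoes the preparation. This gives properties 1 and 2. Inside $W$ the switch is only a control, and all frequencies are zero when it is off. Lemma 3.2, applied to the event that the switch is on, gives property 3.

For $\tau>0$, define $\mathcal A[-\tau]$ by conjugating every gate of $\mathcal A[\tau]$ entrywise. The conjugate of a phase call is the call with negated frequency. Every intermediate state is replaced by its complex conjugate, so properties 1–3 persist and property 4 follows. ∎

### 3.3 Sparse Level Scheduling

We work with surrogate values at each resolution $0\le J\le J_*$. Put $\gamma^J_D=\gamma_D$, and for $d<D$ put
$$\gamma^J_{d,k}(y)=\mathbb E\big[g_{d,k}(y,x,\hat z)\big].$$
Here $y=y_{<d}$, $x\sim\pi(\cdot\mid y)$, and $\hat z$ is the output of $\mathrm{PE}_J$ on the exact phase gate of $\gamma^J_{d+1,k}(y,x)$. These are deterministic numbers in $[-1,1]$. Each layer adds error at most $2^{-J}+2\beta\le2^{1-J}$, so
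$$\|\gamma_d^J(y)-\gamma_d(y)\|_\infty\le2(D-d)2^{-J}.\tag{3.1}$$

For $d<D$ put $\delta_j=6D2^{-j}$. Given $(y,x)$, the circuit $\mathcal A^j_k$ runs $\mathrm{PE}_j$ on $\gamma^j_{d+1,k}(y,x)$ and $\mathrm{PE}_{j-1}$ on $\gamma^{j-1}_{d+1,k}(y,x)$, obtaining $\hat z$ and $\hat z'$. It outputs
$$\delta_j^{-1}\big(g_{d,k}(y,x,\hat z)-g_{d,k}(y,x,\hat z')\big),$$
clipped to $[-1,1]$. For $j=0$ the second run and the second term are omitted. Let $\mu^j_k(x)$ be the mean output.

If both runs succeed, (3.1) gives $|\hat z-\hat z'|\le(3+6(D-1))2^{-j}\le\delta_j$, and no clipping occurs. The levels therefore telescope:
$$\Big\|\sum_{j=0}^J\delta_j\,\mathbb E\mu^j(x)-\gamma^J_d(y)\Big\|_\infty\le4(J+1)\beta.\tag{3.2}$$

> **Algorithm 1: the circuit $P_d(m,J)$**
>
> **Input:** control registers holding a history $y=y_{<d}$ and a frequency vector $c\in\mathbb Z^M$.
>
> **Intended effect:** multiplication by $e^{i\langle c,\gamma_d^J(y)\rangle}$.
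>
> 1. Set $t=2^{J+3}\ell\sqrt m$, $\ \tau=c/t$ and $m'=\min\{M,\lceil\ell^2\sqrt m\rceil\}$.
> 2. If $d=D$, apply Lemma 3.3 with time $t$ to $\theta(x)=\langle\tau,g_D(y,x)\rangle$.
> 3. If $d<D$, then for $j=0,\dots,J$ apply Lemma 3.3 with time $\delta_jt$ to $\theta(x)=\langle\tau,\mu^j(x)\rangle$. To implement $e^{\pm i\theta(x)}$, run the circuits $\mathcal A^j_k[\pm\tau_k]$, $k\in[M]$, side by side. Answer each round of $M$ phase calls with one call to $P_{d+1}(m',j)$ or $P_{d+1}(m',j-1)$, as appropriate.
>
> Every subroutine call uses fresh ancillas.

The circuit need only work for typical signs of $c$. Call $c$ *admissible* for $(m,J)$ if $\|c\|_0\le m$ and $\|c\|_\infty\le2^{J+3}$.

**Proposition 3.5.** *Let $0\le d\le D$, $1\le m\le M$ and $0\le J\le J_*$.*

1. *Accuracy: for uniform $s\in\{\pm1\}^M$, the quantity*
$$\mathbb E_s\big\|P_d(m,J)|y,sc,0\rangle-e^{i\langle sc,\gamma^J_d(y)\rangle}|y,sc,0\rangle\big\|^2$$
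*is negligible, uniformly over histories $y$ and admissible $c$.*
2. *Cost: $P_d(m,J)$ makes $\tilde O(m^{a_{D-d}}2^J)$ queries.*

*Proof.* We use the following hybrid argument. If ideal gates are replaced by approximations, the final error is at most the sum of the errors made on the intermediate states of the *ideal* circuit. If a gate and its approximation are both controlled on a register, the squared error on a state is the average of the squared errors under the law of that register. Our circuits contain $e^{O(\ell)}$ calls, so it suffices to make each error negligible in mean square over $s$.

Let $\tau=sc/t$. Admissibility gives
$$\|\tau\|_2\le1/\ell,\qquad\|\tau\|_1\le\sqrt m/\ell.\tag{3.3}$$
Each $\theta(x)$ in Algorithm 1 is the inner product of $\tau$ with a vector in $[-1,1]^M$ that does not depend on $s$. Hence $|\theta(x)|\le\sqrt m$, and Hoeffding's inequality gives $\Pr_s(|\theta(x)|>1)\le2e^{-\ell^2/2}$. The error in Lemma 3.3 is therefore negligible in mean square.

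We now induct backward on $d$. For $d=D$, the gate $e^{i\theta(x)}$ is exact and free. This proves accuracy, and the cost is $\tilde O(t)=\tilde O(\sqrt m\,2^J)$.

Let $d<D$. With exact gates $e^{\pm i\theta(x)}$, step 3 produces the right phase up to negligible error, by (3.2). It remains to analyze the implementation of these gates.

Fix $j$ and $x$, and first run the diluted circuits with exact phase gates. Together they produce $e^{i\theta(x)}$ with error at most $M\beta$. Let $c'$ be the frequency vector in a given round. It has three properties.

- It obeys the bound on $\|c'\|_\infty$ required by the recursive call, by Lemma 3.4(2).
- It has at most $m'$ nonzero entries, except with probability $2^{-\ell^2}$. Indeed, given $s$ the state is a product over $k$, so the entries of $c'$ are independent. By Lemma 3.4(3) and (3.3), $\mathbb E\|c'\|_0\le4\sqrt m/\ell\le\sqrt m$, and the Chernoff bound applies.
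- After averaging over $s$, its law is invariant under coordinatewise sign changes, by Lemma 3.4(4).

The induction hypothesis and the hybrid argument now let us replace every round by $P_{d+1}$. For each fixed $x$, the resulting implementation of $e^{i\theta(x)}$ has an error $\operatorname{err}(x,s)$ that is negligible in mean square over $s$. The implementation of $e^{-i\theta(x)}$ has error $\operatorname{err}(x,-s)$.

By the last sentence of Lemma 3.3, the squared error at any call inside the averaging circuit is at most $4\sum_x\pi(x\mid y)\operatorname{err}(x,\pm s)^2$. Its mean over $s$ is negligible. This proves accuracy.

Level $j$ makes $\tilde O(\delta_jt)=\tilde O(2^{J-j}\sqrt m)$ queries and recursive calls. Each recursive call costs $\tilde O(m^{a_{D-d-1}/2}2^j)$. Summing over the $J+1$ levels gives
$$\tilde O\big(m^{(1+a_{D-d-1})/2}2^J\big)=\tilde O\big(m^{a_{D-d}}2^J\big).\qquad∎$$

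*Proof of Theorem 1.2.* Draw uniform signs $s$. For each $k$, run $\mathrm{PE}_{J_*}$ on $\gamma^{J_*}_{0,k}$ if $s_k=1$, and run its complex conjugate if $s_k=-1$. Conjugation negates the frequencies and leaves the output law unchanged. The frequency vector in each round is thus admissible for $(M,J_*)$ and sign-symmetric. We may answer the round with $P_0(M,J_*)$ at negligible error.

By (3.1), all outputs are within $(2D+1)2^{-J_*}\le\varepsilon$ of the true values, except with negligible probability. The cost is $\tilde O(M^{a_D}/\varepsilon)$. Proposition 2.1 gives the other term. ∎

## 4 Lower Bounds

We hide $M$ random signs at the root of a scenario tree. Accurate values reveal $\Omega(M)$ bits about these signs. On the other hand, the output probabilities of a cheap algorithm are close to polynomials of low degree in them. The main step carries a suitable notion of degree up one layer of the tree.

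### 4.1 The Hard Portfolio

A sign is hidden in an angle by two densities that differ only at high frequencies. The following lemma is proved in Appendix A.

**Lemma 4.1.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. For every positive multiple $\omega$ of $4$ there is a probability density $\kappa$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $\omega/2$. For $b=\pm1$, the probability densities*
$$\nu_b(\vartheta)=\kappa(\vartheta)(1-b\cos\omega\vartheta)$$
*satisfy, for some numbers $A\ge0$ and $B\ge c_0/\omega$,*
$$\mathbb E_{\nu_b}(\sin\vartheta)_+=A+Bb,\qquad \mathbb E_{\nu_b}\big((\sin\vartheta)_+-A\big)^2\le C_0B^2.$$

Let $\varepsilon$ be small in terms of $D$. Put $N=\lceil\varepsilon^{-3}\rceil$ and $L=\lceil\ln(30N^{D+2})\rceil$. Until the final paragraph of this section, assume that $M$ is the $2^{D+1}$-th power of an integer, that $M$ exceeds a large constant $M_0(D)$, and that
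$$8\varepsilon(8L/c_0)^{D+1}M^{a_D}\le1.\tag{4.1}$$
In particular $M\le N$. Define
$$r_d=M^{2^{-d}}\quad(0\le d\le D+1),\qquad\omega_d=8Lr_{d+1}\quad(1\le d\le D).$$
Let $\omega_0$ be the largest multiple of $4$ with $\prod_{d=0}^D(c_0/\omega_d)\ge8\varepsilon$. Since $r_1\cdots r_{D+1}=M^{a_D}$, condition (4.1) gives $\omega_0\ge8Lr_1$. Writing $A_d,B_d$ for the numbers of Lemma 4.1 at $\omega_d$, we have
$$\omega_d\ge8Lr_{d+1},\qquad\prod_{d=0}^DB_d\ge8\varepsilon,\qquad\prod_{d=0}^D\omega_d\ge\frac{c_0^{D+1}}{16\varepsilon}.\tag{4.2}$$

Consider the $N$-ary tree of depth $D+1$. Every node $v$ has a *label* $b_v\in\{\pm1\}^M$. Given the root label, the remaining labels are generated from the top down.

1. A node $v$ of depth $d\le D$ draws independent angles $\vartheta_{v,k}\sim\nu_{b_{v,k}}$, using $\omega=\omega_d$.
2. Its children $x$ draw independent signs $b_{x,k}$ with means $\sin\vartheta_{v,k}$.

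Once drawn, the tree is fixed and defines a process. The steps $y_0,\dots,y_{D-1}$ are uniform on $[N]$ and select a node of depth $D$. The last step uses its seed to select a child and returns the child's label as $y_D$. The only unknown data are thus the leaf labels, and a query reveals all $M$ bits of one leaf.

Set $K_D=0$ and $\Lambda_D=1$, and for $d<D$ set
$$K_d=K_{d+1}+\Lambda_{d+1}A_{d+1},\qquad\Lambda_d=\Lambda_{d+1}B_{d+1}.$$
Since $A_d+B_d\le1$, we have $0\le K_d\le K_d+\Lambda_d\le1$. Contract $k$ pays $K_{d+1}$ if stopped at time $d<D$, and pays the $k$-th bit of $y_D$ at time $D$.

**Lemma 4.2.** *For every root label, with probability at least $0.99$,*
$$\max_k|\gamma_{0,k}-K_0-\Lambda_0\sin\vartheta_{\mathrm{root},k}|\le\varepsilon.$$

*Proof.* At a node $v$ of depth $D$, the average of $b_{x,k}$ over its children has conditional mean $\sin\vartheta_{v,k}$. At depth $d<D$, the average of $(\sin\vartheta_{x,k})_+$ has conditional mean $A_{d+1}+B_{d+1}\sin\vartheta_{v,k}$. By Hoeffding's inequality, all these averages are within $\varepsilon/(D+1)$ of their means, except with probability
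$$2(D+1)MN^De^{-N\varepsilon^2/(2(D+1)^2)}\le0.01.$$
Now use $\max\{K,K+\Lambda z\}=K+\Lambda z_+$. Backward induction shows that $\gamma_{d,k}(v)$ is within $(D-d+1)\varepsilon/(D+1)$ of $K_d+\Lambda_d\sin\vartheta_{v,k}$. ∎

### 4.2 Degree Reduction

A function of the labels at one depth expands in the characters $\prod_v\prod_{k\in S_v}b_{v,k}$. Its *$r$-degree* is the largest value of
$$\sum_v\min\{|S_v|,r\}$$
over the characters that occur. A node is thus charged for at most $r$ of its bits.

**Lemma 4.3.** *Fix $0\le d\le D$, and write $r=r_{d+1}$ and $\omega=\omega_d$. Let $f$ be a function of the labels at depth $d+1$, with $\|f\|_\infty\le2$ and $r$-degree at most $n$. Let $F$ be its conditional expectation given the labels at depth $d$, and put $n'=4Ln/\omega$. Then $F$ is uniformly within $12e^{-Ln'}$ of a function of $r^2$-degree at most $n'$.*

*Proof.* Let $G(\vartheta)$ be the expectation of $f$ given the angles at depth $d$. It is a trigonometric polynomial. Fix a set $R$ of pairs $(v,k)$ at depth $d$, with at most $r^2$ pairs at each node and with $|R|>n'$.

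*Step 1: the high frequencies of $G$ are small.* Let $\xi$ be a vector with entries $\pm1$ on $R$ and $0$ elsewhere. Call $\langle h,\xi\rangle$ the $\xi$-frequency of $e^{i\langle h,\vartheta\rangle}$. We claim that $G=G_{\rm lo}+G_{\rm hi}$, where every $\xi$-frequency of $G_{\rm lo}$ has absolute value below $\omega|R|/2$ and
$$\|G_{\rm hi}\|_\infty\le6e^{-2L|R|}.\tag{4.3}$$

A child $x$ of $v$ has label distribution $Q_x(\vartheta)(b)=\prod_k\frac12(1+b_k\sin\vartheta_{v,k})$. Its part of $\xi$-frequency $j$ is the complex measure
$$q_{x,j}(\vartheta)=\frac1{2\pi}\int_{-\pi}^{\pi}Q_x(\vartheta+\lambda\xi)\,e^{-ij\lambda}\,d\lambda .$$
We need two facts about it.

First, $q_{x,j}$ integrates the character $\prod_{k\in S}b_k$ to zero when $|j|>|S|$. This is because the integral of that character under $Q_x$ is $\prod_{k\in S}\sin\vartheta_{v,k}$.

Second, $\frac12(|1+\sin w|+|1-\sin w|)=\cosh(\operatorname{Im}w)$ for complex $w$. Shifting the contour to $\operatorname{Im}\lambda=-2\operatorname{sgn}(j)/r$ therefore gives
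$$\|q_{x,j}(\vartheta)\|_1\le\cosh(2/r)^{r^2}e^{-2|j|/r}\le e^2e^{-2|j|/r}.$$

Call $j$ *large* if $|j|>rL$. Then
$$\sum_{j\text{ large}}e^{|j|/r}\|q_{x,j}\|_1\le\rho:=2e^2re^{-L}\le\frac1{2N^{D+1}}.$$
In particular, $\sigma_x=\sum_{|j|\le rL}q_{x,j}$ satisfies $\|\sigma_x\|_1\le1+\rho$. Expand $G$ according to the set $I$ of children with a large frequency:
$$G=\sum_I\ \sum_{(j_x)_{x\in I}\text{ large}}\ \int f\ d\Big(\bigotimes_{x\in I}q_{x,j_x}\otimes\bigotimes_{x\notin I}\sigma_x\Big).$$
Let $G_{\rm hi}$ collect the terms with $\sum_{x\in I}|j_x|\ge\omega|R|/4$, and let $G_{\rm lo}$ collect the rest. Multiply the bound for each term of $G_{\rm hi}$ by $\exp\big((\sum_{x\in I}|j_x|-\omega|R|/4)/r\big)\ge1$ and sum. This gives
$$\|G_{\rm hi}\|_\infty\le2(1+2\rho)^{N^{d+1}}e^{-\omega|R|/(4r)},$$
and (4.3) follows from $\omega\ge8Lr$.

In a term of $G_{\rm lo}$, expand each $\sigma_x$ into its parts $q_{x,j_x}$. By the first fact, a contribution vanishes unless some character of $f$ has $|S_x|\ge|j_x|$ for every $x$. In that case
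$$\sum_{x\notin I}|j_x|\le\sum_x\min\{|S_x|,rL\}\le Ln<\omega|R|/4.$$
So the total $\xi$-frequency has absolute value below $\omega|R|/2$, as claimed.

*Step 2: high-order differences of $F$ are small.* For a pair $p=(v,k)$, let $\partial_pF=\frac12(F|_{b_p=1}-F|_{b_p=-1})$, and let $\partial_R=\prod_{p\in R}\partial_p$. We have $F=\int G\prod_p\nu_{b_p}$, and $\partial_p$ replaces the factor $\nu_{b_p}$ by $-\kappa\cos\omega\vartheta_p$. Averaging over uniform signs $\xi$ on $R$ gives
$$\partial_RF=(-1)^{|R|}\,\mathbb E_\xi\int G(\vartheta)\prod_{p\in R}\kappa(\vartheta_p)e^{-i\omega\xi_p\vartheta_p}\prod_{p\notin R}\nu_{b_p}(\vartheta_p)\,d\vartheta .$$
Since $\kappa$ has degree at most $\omega/2$, a term $e^{i\langle h,\vartheta\rangle}$ contributes only if $\xi_ph_p\ge\omega/2$ for all $p\in R$. Hence $G_{\rm lo}$ contributes nothing. The weight multiplying $G$ has $L^1$ norm one, so
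$$\|\partial_RF\|_\infty\le6e^{-2L|R|}.\tag{4.4}$$

*Step 3: truncation.* The *head* of a character keeps the $r^2$ smallest elements of each $S_v$, or all of $S_v$ if it has fewer. The size of the head is the $r^2$-degree of the character. Let $F_R$ be the sum of the terms of $F$ with head $R$.

Having head $R$ means containing every variable of $R$ and avoiding a certain other set of variables determined by $R$. Thus $F_R$ is obtained from $\partial_RF$ by averaging over that other set and multiplying by $\prod_{p\in R}b_p$. Consequently $\|F_R\|_\infty\le\|\partial_RF\|_\infty$.

There are at most $(MN^d)^s\le e^{Ls}$ heads of size $s$. By (4.4), discarding all heads of size greater than $n'$ changes $F$ by at most $\sum_{s>n'}6e^{-Ls}\le12e^{-Ln'}$. ∎

### 4.3 Proof of Theorem 1.3

Suppose that a $T$-query algorithm $\varepsilon$-estimates the hard portfolio.

*The output correlates with the root label.* Define
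$$X_k=\frac{\big((\hat\gamma_k-K_0)/\Lambda_0\big)_+-A_0}{B_0},\qquad X_k^*=\frac{(\sin\vartheta_{\mathrm{root},k})_+-A_0}{B_0}.$$
By (4.2), $\Lambda_0B_0\ge8\varepsilon$. If the algorithm succeeds and the event of Lemma 4.2 holds, then $\|X-X^*\|_\infty\le1/4$.

Put $C_1=40C_0+1$. For $u,b\in\{\pm1\}^M$, let $p_u(b)$ be the probability, given root label $b$, of the event
$$\langle u,X\rangle\ge M/2\quad\text{and}\quad\|X\|_2^2\le C_1M.\tag{4.5}$$
Given root label $u$, the $X^*_k$ are independent, with means $u_k$ and second moments at most $C_0$. By Chebyshev's inequality, $\langle u,X^*\rangle\ge3M/4$ except with probability $16C_0/M$. By Markov's inequality, $\|X^*\|_2^2\le20C_0M$ except with probability $0.05$. For $M_0$ large, this gives
$$p_u(u)\ge1/2\quad\text{for every }u.\tag{4.6}$$
For any fixed $X$, Hoeffding's inequality shows that at most a fraction $e^{-M/(8C_1)}$ of all $u$ satisfy (4.5). So for independent uniform $u$ and $b$,
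$$\mathbb E_u\mathbb E_b\,p_u(b)\le e^{-M/(8C_1)}.\tag{4.7}$$

*Few queries give low degree.* Choose an absolute constant $\alpha\in(0,1)$ with $(e/\alpha)^\alpha\le e^{1/(16C_1)}$. Put $n_0=\alpha M$ and $n_{d+1}=n_d\omega_d/(4L)$, which is an increasing sequence. Suppose for contradiction that $2Tr_{D+1}\le n_{D+1}$.

Given the leaf labels, the probability of (4.5) is a linear combination of functions that each depend on at most $2T$ leaves (Beals et al., 2001). Its $r_{D+1}$-degree is therefore at most $n_{D+1}$. The labels at successive depths form a Markov chain, so we may apply Lemma 4.3 for $d=D,\dots,0$. Conditional expectation does not increase uniform error. We obtain a polynomial $\tilde p_u$ in the root label, of ordinary degree at most $\alpha M$, with
$$\|p_u-\tilde p_u\|_\infty\le\eta:=12(D+1)e^{-L\alpha M}.$$
For small $\varepsilon$ we have $L\alpha\ge1$, so $\eta\le12(D+1)e^{-M}\le1$. This also justifies the bound $\|f\|_\infty\le2$ at every application.

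*Low degree is impossible.* Since $p_u\ge0$, every Fourier coefficient of $\tilde p_u$ has absolute value at most $\mathbb E_bp_u(b)+\eta$. At most $(e/\alpha)^{\alpha M}\le e^{M/(16C_1)}$ of them are nonzero. Evaluate at $u$, average over $u$, and use (4.6) and (4.7):
$$\tfrac12\le\eta+e^{M/(16C_1)}\big(e^{-M/(8C_1)}+\eta\big).$$
This is false for $M_0$ large. By (4.2), we conclude that
$$T>\frac{n_{D+1}}{2r_{D+1}}=\frac{\alpha M^{a_D}}{2(4L)^{D+1}}\prod_{d=0}^D\omega_d=\Omega\Big(\frac{M^{a_D}}{\varepsilon L^{D+1}}\Big).$$

*General $M$.* Let $M'\le M$ be the largest $2^{D+1}$-th power that satisfies (4.1). It exists for small $\varepsilon$, and
$$(M')^{a_D}\asymp\min\{M^{a_D},\,1/(\varepsilon L^{D+1})\}.$$
If $M'>M_0$, use the construction with $M'$ contracts and pad it with zero contracts. Otherwise set all early rewards to $-1$. The problem then contains ordinary mean estimation, and the bound $\Omega(1/\varepsilon)$ of Nayak and Wu (1999) suffices. Since $L\asymp\log(1/\varepsilon)$, the theorem follows. ∎

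## Appendix A: Proof of Auxiliary Lemmas

*Proof of Lemma 3.3.* The triangle wave $\arcsin(\sin\theta)$ equals $\theta$ on $[-\pi/2,\pi/2]$, and its sine coefficients have absolute sum $\pi/2$. Convolve it with a centered Gaussian of standard deviation $1/(4\ell)$. This changes it by $O(\beta)$ on $[-1,1]$ and multiplies the $n$-th coefficient by $e^{-n^2/(32\ell^2)}$. Truncation gives
$$w(\theta)=\sum_{1\le n\le6\ell^2}w_n\sin n\theta,\qquad\sum_n|w_n|\le2,$$
with $|w(\theta)-\theta|=O(\beta)$ for $|\theta|\le1$ and $|w(\theta)-\theta|\le3|\theta|$ otherwise.

Let $\psi$ be the product of three states: the state prepared by $U_d$, a superposition with probability $|w_n|/4$ on each $n\ge1$ and the remainder on $n=0$, and a qubit $|0\rangle$. Controlled on $x$ and $n$, let $W$ act on the qubit by
$$\pm e^{in\theta(x)Y}X=\pm\big(\cos(n\theta(x))X+\sin(n\theta(x))Z\big),$$
with the minus sign exactly when $w_n<0$. This is a Hermitian unitary that uses $O(\ell^2)$ controlled calls. Moreover $\langle\psi,W\psi\rangle=\frac14\mathbb E\,w(\theta(x))\in[-\frac12,\frac12]$.

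Prepare $\psi$, apply Theorem 3.1 with time $4t$, and undo the preparation. Each reflection costs two queries, and the error bound follows from the bounds on $w$. Inside $W$ the register $x$ is only a control. Lemma 3.2, applied to each projector $|x\rangle\langle x|$, gives the last claim. ∎

*Proof of Lemma 4.1.* Take the Jackson kernel
$$\kappa(\vartheta)\propto\Big(\frac{\sin(\omega\vartheta/8)}{\sin(\vartheta/2)}\Big)^4.$$
It is even and has degree $\omega/2-2$. Being a multiple of the square of a Fejér kernel, it has coefficients $\hat\kappa(n)=\int\kappa\cos n\vartheta\ge0$. The bound $\kappa=O(\min\{\omega,\omega^{-3}\vartheta^{-4}\})$ gives $\int\vartheta^2\kappa=O(\omega^{-2})$. Since $\hat\kappa(\omega)=0$, each $\nu_b$ is a probability density.

Put $A=\int\kappa\,(\sin\vartheta)_+$. The expansion
$$(\sin\vartheta)_+=\frac1\pi+\frac{\sin\vartheta}2-\frac2\pi\sum_{j\ge1}\frac{\cos2j\vartheta}{4j^2-1}$$
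gives the stated mean with
$$B=\frac1\pi\sum_{j\ge1}\frac{\hat\kappa(2j-\omega)}{4j^2-1}.$$
We have $\hat\kappa(n)\ge1-O(n^2/\omega^2)$. Hence $\Omega(\omega)$ of these nonnegative terms have size $\Omega(\omega^{-2})$, and $B\ge c_0/\omega$. Finally, $\nu_b\le2\kappa$ and $A$ is the mean under $\kappa$. The second moment in the statement is therefore at most $2\int\vartheta^2\kappa=O(B^2)$. ∎

## Appendix B: Proof of Proposition 1.4

We use the antithetic estimator of Syed and Wang (2023), truncated and clipped. Keep $\ell$ and $\beta$ from Section 3, and extend the links affinely to $\mathbb R$. Let $p_n\propto2^{-n}$ for $0\le n\le4\ell$, so that $2^{-n-1}\le p_n\le2^{-n}$. Put $H_D=1$ and $H_d=4\ell^2H_{d+1}^2$.

Let $X_D$ be one sample of $g_D$. For $d<D$, draw $y_d$, a level $n\sim p$, and $2^n$ conditionally independent copies of $X_{d+1}$. Write $\bar X$ for their average, and $\bar X',\bar X''$ for the averages of the two halves. Put
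$$\Delta=g_d(y_{\le d},\bar X)-\tfrac12g_d(y_{\le d},\bar X')-\tfrac12g_d(y_{\le d},\bar X''),$$
keeping only the first term when $n=0$. Let $X_d$ be $\Delta/p_n$, clipped coordinatewise to $[-H_d,H_d]$.

*Bias.* No clipping occurs when $n=0$. For $n\ge1$, smoothness gives $|\Delta_k|\le|\bar X'_k-\bar X''_k|^2/8$. By Hoeffding's inequality, a given coordinate is then clipped with probability at most $2\beta$. The unclipped value is at most $e^{O(\ell)}$, so clipping changes the mean negligibly. Telescoping shows that layer $d$ adds bias at most $H_{d+1}2^{-2\ell}$ plus a negligible amount. For large $\ell$, this gives $\|\mathbb EX_0-\gamma_0\|_\infty\le\varepsilon/2$.

*Cost.* All levels can be drawn before any simulation takes place. They determine the number $S$ of simulator steps, which satisfies $S\le2^{O(\ell)}$ and $\mathbb ES\le(4\ell+2)^D$. Split the outcomes into the $I=O(\ell)$ classes $2^i\le S<2^{i+1}$. Class $i$ has a known probability $w_i\le2^{-i}\mathbb ES$.

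Conditional on class $i$, the vector $X_0/H_0\in[-1,1]^M$ has a coherent sampler that uses $O(2^i)$ queries. Estimate its mean to error $\varepsilon/(2IH_0w_i)$, with failure probability $1/(3I)$, using the case $D=0$ of Theorem 1.2 and medians. If that error is at least $1$, use the estimate $0$.

Class $i$ costs $\tilde O(2^iw_i\sqrt M/\varepsilon)=\tilde O(\sqrt M/\varepsilon)$ queries. With probability at least $2/3$, the sum of the estimates with weights $H_0w_i$ is within $\varepsilon/2$ of $\mathbb EX_0$ in every coordinate. ∎
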